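# The number of exactly identifiable sources in near-critical parabolic optimal control with measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal control of the heat equation by space-time measures, with $L^q$ tracking on the whole space-time cylinder and a desired state generated by $N$ Dirac sources. Let $d$ be the spatial dimension and let $\kappa=d+2-dq>0$ be small, so that $q$ is close to the critical exponent $1+2/d$. We prove that the number of sources that can be identified exactly, whatever their positions and signs, is of order $\kappa^{-d/2}$. Suppose that $N\le c\kappa^{-d/2}$ and that the initial control is penalized at least as strongly as the distributed one. Then the optimal control is supported in the true source points for every penalty parameter, and it has the true support and signs for small penalties. No separation is required. If $N\ge C\kappa^{-d/2}$, there are $N$ positive sources for which the optimal control has infinite support for all small penalties. The main tool is a maximum principle for nonlinear potentials of signed atomic measures. For $d\ge2$ and exactly computed states, we also localize the support under noise and for controls restricted to a grid.

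## 1 Introduction

This paper concerns the problem

$$
\min_{(u_0,u)\in\mathcal M(\bar\Omega_c)\times\mathcal M(\bar Q_c)} J(u_0,u):=\tfrac1q\|y-y_{\rm d}\|_{L^q(Q)}^q+\alpha\|u\|_{\mathcal M(\bar Q_c)}+\beta\|u_0\|_{\mathcal M(\bar\Omega_c)}, \tag{$P$}
$$

in which $\alpha,\beta>0$ and the state $y$ is the very weak solution of

$$
\partial_ty-\Delta y=u\ \text{ in }Q=\Omega\times(0,T),\qquad y(0)=u_0,\qquad y=0\ \text{ on }\Sigma=\partial\Omega\times(0,T). \tag{1}
$$

The domain $\Omega\subset\mathbb R^d$, $d\ge1$, is bounded, connected and of class $C^{1,1}$. The control region is $Q_c=\Omega_c\times I_c$, with a subdomain $\Omega_c\subset\subset\Omega$ and an open interval $I_c\subset\subset(0,T)$. The state of a Dirac measure belongs to $L^q(Q)$ precisely when

$$
\kappa:=d+2-dq>0 .
$$

Distances between points $z=(x,t)$ are measured by $\rho(z,z')=c_Q\max\{|x-x'|,|t-t'|^{1/2}\}$, where $c_Q$ is chosen so that $\bar Q$ has diameter one.

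Casas and Kunisch [4] introduced this problem class. Herberg, Hinze and Schumacher [9] designed a discretization whose controls are Dirac measures in space and time, in order to find where and when a pollutant was released. This application raises a question about $(P)$ itself. If $y_{\rm d}$ comes from finitely many releases, does the optimal control consist of these releases? The data determine the sources, since all of $Q$ is observed. However, the penalty may move, merge or smear them.

Near the critical exponent, the answer is governed by the number of sources.

**Theorem 1.** *There are positive constants $\kappa_0,c_0,C_0,C_1$, depending only on $d,\Omega,T,Q_c$, such that the following holds for $0<\kappa\le\kappa_0$. Let $y_{\rm d}$ be the state of $(0,u^\dagger)$, where $u^\dagger=\sum_{i=1}^Na_i\delta_{z_i}$ with $a_i\ne0$ and distinct points $z_i\in\bar Q_c$. Put $\Delta_i=\min_{k\ne i}\rho(z_i,z_k)$, and $\Delta_1=1$ if $N=1$.*

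*(a) Let $N\le c_0\kappa^{-d/2}$. For all positions, all amplitudes and all $\beta\ge\alpha>0$, the solution of $(P)$ satisfies*

$$
\bar u_0=0,\qquad \bar u=\sum_{i=1}^N\bar a_i\delta_{z_i},\qquad |\bar a_i-a_i|^{q-1}\le C_1\,\kappa\,\alpha\,\Delta_i^{-\kappa}. \tag{2}
$$

*In particular, $\bar u$ has the support and signs of $u^\dagger$ if $C_1\kappa\alpha<\min_i|a_i|^{q-1}\Delta_i^\kappa$.*

*(b) Let $N\ge C_0\kappa^{-d/2}$. There are positions $z_1,\dots,z_N\in Q_c$ such that, for any positive amplitudes, all sufficiently small $\alpha>0$ and all $\beta>0$, the solution $(\bar u_0,\bar u)$ of $(P)$ has infinite support.*

Thus one choice of $q$, depending only on an upper bound for $N$, serves all configurations. These include arbitrarily tight clusters with nearly cancelling amplitudes. Positions and times are recovered without error. Separation enters (2) only through $\Delta_i^{-\kappa}$, which is at most $2$ as long as $\Delta_i\ge2^{-1/\kappa}$.

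For $d\ge2$ the exponents in Theorem 1 lie in the range $q\le2$ used in [9], while for $d=1$ they are close to $3$. We make no claim for $\kappa>\kappa_0$, and we do not determine the best constants.

Part (a) follows from a maximum principle. We regard a pair of controls as one measure on

$$
K:=\bar Q_c\cup(\bar\Omega_c\times\{0\}).
$$

For $\mu\in\mathcal M(K)$ with state $y$, the *potential* $w_\mu$ is the solution of

$$
-\partial_tw-\Delta w=|y|^{q-2}y\ \text{ in }Q,\qquad w(T)=0,\qquad w=0\ \text{ on }\Sigma. \tag{3}
$$

**Theorem 2.** *Let $0<\kappa\le\kappa_0$, and let $\mu\ne0$ be a signed measure supported in $N\le c_0\kappa^{-d/2}$ points of $K$. Then*

$$
|w_\mu(z)|<\max_{\operatorname{supp}\mu}|w_\mu|\qquad\text{for all }z\in K\setminus\operatorname{supp}\mu. \tag{4}
$$

*If an atom $z_0$ has distance at least $\Delta\in(0,1]$ from the other atoms, then*

$$
|\mu(\{z_0\})|^{q-1}\le C_1\,\kappa\,\Delta^{-\kappa}\max_{\operatorname{supp}\mu}|w_\mu|. \tag{5}
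$$

We now relate these results to earlier work. The papers [4, 9] establish well-posedness, place the support of the control in a level set of the adjoint state, and prove convergence of discretizations. For initial data observed at the final time, Leykekhman, Vexler and Walter [11] estimate discretization errors in the source positions. They work under a structural assumption on the adjoint state, which is smooth in their setting.

For smooth kernels, recovery theorems for signed measures require separation [3] or a nondegenerate dual certificate [6], and the penalty generally displaces the atoms. Clusters of positive sources are analyzed in [5, 13].

The closest work is that of Elvira, Gribonval, Soussen and Herzet [7]. In a Hilbert space, (4) is their continuous version of Tropp's exact recovery condition [14]. They verify it without separation for certain nondifferentiable kernels in one variable. They also show that this universal statement fails for their kernels in several variables, where they impose further conditions on the configuration. Theorem 2 gives the universal statement in $d+1$ variables, for a nonlinear potential and up to the optimal order of $N$.

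Three ideas are borrowed. The passage from (4) to support recovery is the certificate argument of Fuchs [8]. The analysis by scales is modelled on Wolff's potentials for positive measures, see [1]. To handle signs, we use stable matching, as studied for point processes in [10].

Section 2 collects kernel estimates and optimality conditions. Theorem 2 is proved in Section 3 and Theorem 1 in Section 4. Section 5 treats noise and discrete controls.

## 2 Optimality system

We use the notation

$$
p=\frac q{q-1},\quad \gamma=q-1=\frac{2-\kappa}d,\quad \gamma_+=\max\{1,\gamma\},\quad\gamma_-=\min\{1,\gamma\},\quad \varphi(y)=|y|^{\gamma-1}y,
$$

and fix $\vartheta=1/(2d)$ and $\theta=\vartheta/(8d)$. We assume $\kappa\le\kappa_0\le\theta$ and will decrease $\kappa_0$ twice. Then

$$
1/d\le\gamma<2,\qquad \gamma_++\gamma_-=q,\qquad d+2-d\gamma_+\ge1,\qquad (\theta+\kappa)/\gamma\le\vartheta/4 .
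$$

Positive constants $c,C$ depend only on $d,\Omega,T,Q_c$. In particular, they are independent of $q$, of $N$ and of the measures involved. Further dependence is shown by a subscript. We write $B(z,s)=\{\zeta\in Q:\rho(\zeta,z)\le s\}$ and $\|\cdot\|_q=\|\cdot\|_{L^q(Q)}$.

### 2.1 State Equation

For $z=(x,t)\in K$, let $G_z$ be the state of $\delta_z$. Thus $G_z(\xi,\tau)$ is the Dirichlet heat kernel at time $\tau-t$ if $\tau>t$, and zero otherwise.

**Lemma 3.** *There is $s_0\in(0,1]$ such that the following holds for $z,z'\in K$ and $\zeta\in Q$.*

*(K1) $0\le G_z(\zeta)\le C\rho(\zeta,z)^{-d}$.*

*(K2) If $\rho(\zeta,z)\ge2\rho(z,z')$, then $|G_z(\zeta)-G_{z'}(\zeta)|\le C\rho(z,z')^\vartheta\rho(\zeta,z)^{-d-\vartheta}$.*

*(K3) For $s\le s_0$, the ring $B(z,s)\setminus B(z,s/2)$ contains a set of measure at least $cs^{d+2}$ on which $G_{z'}\ge cs^{-d}$ for all $z'\in K$ with $\rho(z,z')\le s/4$.*

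*Proof.* Comparison with the Gaussian kernel gives (K1). As a function of $z$, $G_z(\zeta)$ solves the backward heat equation in $(\Omega\times\mathbb R)\setminus\{\zeta\}$. Interior derivative estimates give (K2), even with exponent one, if $\rho(z,z')\le c\rho(\zeta,z)$. In the remaining range (K2) follows from (K1).

For (K3), take the points of the ring with $c_Q^2(\tau-t)>s^2/4$. There the Gaussian kernel with pole $z'$ is at least $cs^{-d}$. By the classical maximum principle, it exceeds $G_{z'}$ by at most $Ce^{-c/s^2}$. ∎

For $a>0$ we have $\int_{B(z,s)}\rho(\cdot,z)^{a-d-2}\le Cs^a/a$. By (K3), each ring of outer radius $s\le s_0$ contributes at least $cs^\kappa$ to $\int G_z^q$. Hence, for $s\le1$,

$$
c\,\frac{s^\kappa}\kappa\le\int_{B(z,s)}G_z^q\le C\,\frac{s^\kappa}\kappa,\qquad \|G_z-G_{z'}\|_q^q\le C\,\frac{\rho(z,z')^\kappa}\kappa . \tag{6}
$$

The control-to-state map $S\mu=\int_KG_z\,d\mu(z)$ is therefore the adjoint of the bounded operator

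$$
S^*:L^p(Q)\to C(K),\qquad (S^*f)(z)=\int_QfG_z .
$$

It is injective, since (1) determines the controls from the state; see [9, Section 2.1]. On $K$ we have $w_\mu=S^*\varphi(S\mu)$.

### 2.2 Structure of the Adjoint State

From now on $u$ denotes the entire control on $K$. Let $\omega=\alpha$ on $\bar Q_c$ and $\omega=\beta$ on $\bar\Omega_c\times\{0\}$. For compact $K'\subset K$, the direct method and strict convexity give a unique minimizer $u$ of $J$ on $\mathcal M(K')$. As in [4, 9], the subdifferential calculus characterizes it through $w=S^*\varphi(Su-y_{\rm d})$:

$$
|w|\le\omega\ \text{ on }K',\qquad w=\mp\,\omega\ \text{ on }\operatorname{supp}u^\pm . \tag{7}
$$

If $y_{\rm d}=Su^\dagger$, then $w=w_{u-u^\dagger}$.

We will repeatedly use an elementary inequality. If $f>0$, $e_1,e_2\ge0$ and $y\ge f-e_1-e_2$, then

$$
\varphi(y)\ge\tfrac14f^\gamma-Ce_1^\gamma-Ce_2^{\gamma_+}f^{\gamma_--1}. \tag{8}
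$$

This is clear if $e_1+e_2\le f/2$. Otherwise $e=\max\{e_1,e_2\}>f/4$, so that $\varphi(y)-f^\gamma/4\ge-Ce^\gamma$ and $e^\gamma\le4e^{\gamma_+}f^{\gamma_--1}$. Without $e_2$, the inequality also holds for $f=0$.

The next lemma is local and does not restrict the number of atoms.

**Lemma 4.** *Let $\kappa_0$ be sufficiently small. If $\mu\in\mathcal M(K)$ has finite support and $m=\mu(\{z_0\})>0$, then*

$$
c_{\mu,q}\,\rho(z,z_0)^\kappa\le w_\mu(z_0)-w_\mu(z)\le C_{\mu,q}\,\rho(z,z_0)^\kappa
$$

*for all $z\in K$ near $z_0$.*

*Proof.* Put $s=\rho(z,z_0)$ and $y=S\mu=mG_{z_0}+y'$. The function $y'\in L^q(Q)$ is bounded near $z_0$. With $g=G_{z_0}\mathbf 1_{Q\setminus B(z_0,s)}-G_z$, we have

$$
w_\mu(z_0)-w_\mu(z)=\int_{B(z_0,s)}\varphi(y)G_{z_0}+\int_Q\varphi(y)g .
$$

By (6) and (8), the first integral lies between $cm^\gamma s^\kappa/\kappa-C_{\mu,q}s^2$ and $C_{\mu,q}s^\kappa$.

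For the second, we use $|\varphi(y)|\le Cm^\gamma\rho(\cdot,z_0)^{\kappa-2}+C|y'|^\gamma$. On $B(z_0,2s)$ we have $|g|\le C\rho(\cdot,z)^{-d}$, and outside this ball (K2) applies. Since $\kappa\le\vartheta/8$, the modulus of the second integral is at most $Cm^\gamma s^\kappa+C_{\mu,q}s^\vartheta$. It suffices to choose $\kappa_0$ with $c/\kappa_0\ge2C$. ∎

## 3 Maximum principle

In this section $\mu\ne0$ has at most $N$ atoms and $y=S\mu$. An atom of mass $m$ raises the potential by about $m^\gamma$ on each of $1/\kappa$ dyadic scales. A mass $M$ shared by $N$ atoms should therefore produce a gain of order $(M/N)^\gamma/\kappa$. We will show that the competing terms are only of order $M^\gamma$. The difficulty is that clusters with much larger, cancelling masses may occur on any scale.

### 3.1 Pairing of the Atoms

Add to $\bar Q$ an auxiliary point $z_\infty$ at distance $2$ from all other points, and put $G_{z_\infty}=0$. The measure $\mu-\mu(K)\delta_{z_\infty}$ has total mass zero. Choose a closest pair of atoms of opposite signs, cancel the smaller of their masses from both, and repeat. After finitely many steps we obtain

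$$
\mu-\mu(K)\delta_{z_\infty}=\sum_jm_j(\delta_{z_j^+}-\delta_{z_j^-}),\qquad m_j>0,\qquad \ell_j:=\rho(z_j^+,z_j^-)\le2 .
$$

Both $z_j^+$ and $z_k^-$ were available when the earlier of the pairs $j,k$ was chosen. Hence

$$
\rho(z_j^+,z_k^-)\ge\min\{\ell_j,\ell_k\}\qquad\text{for all }j,k. \tag{9}
$$

For $z\in K$ define $H_{z,\ell}=\rho(\cdot,z)^{-d}\min\{1,\ell/\rho(\cdot,z)\}^\vartheta$, and let $H_{z_\infty,\ell}=0$. Since $d+2-d\gamma_+-\vartheta\ge1/2$,

$$
\int_{B(z,D)}H_{z,\ell}^{\gamma_+}\le CD^{d+2-d\gamma_+}\min\{1,\ell/D\}^\vartheta . \tag{10}
$$

Put $H_j^\pm=H_{z_j^\pm,\ell_j}$, $E^\pm=\sum_jm_jH_j^\pm$ and $E=E^++E^-$. For $0\le s\le\ell_j$ we have

$$
G_{z_j^\pm}\mathbf 1_{\{\rho(\cdot,z_j^\pm)>s\}}-G_{z_j^\mp}\ge-CH_j^\mp . \tag{11}
$$

Indeed, (K1) gives this where $\rho(\cdot,z_j^\mp)\le2\ell_j$. Elsewhere both endpoints belong to $K$, the indicator equals one, and (K2) applies. In particular, $|y|\le CE$.

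### 3.2 Truncated Potentials

For $z\in K$ define

$$
w(z,s)=\int_{Q\setminus B(z,s)}\varphi(y)G_z\quad(0\le s\le2),\qquad A(z,s)=\int_Q\frac{s^\vartheta E^\gamma}{(s+\rho(\cdot,z))^{d+\vartheta}}\quad(0<s\le2).
$$

The function $w$ is continuous by (6). It satisfies $w(z,0)=w_\mu(z)$, and $w(z,s)=0$ for $s\ge1$. The function $A$ is positive, and it is bounded by Hölder's inequality. Using (K1) on $B(z,3s)$ and (K2) outside, we find

$$
|w(z,s)-w(z',s')|\le CA(z,s)\qquad\text{if }\rho(z,z')\le s,\quad s/2\le s'\le2s. \tag{12}
$$

Suppose that $e$ is a partial sum of $E$ whose centers all have distance at least $2s$ from $z$. Then $e$ varies by at most a constant factor on $B(z,s)$. Since $|B(z,s)|\ge cs^{d+2}$,

$$
\int_{B(z,s)}e^\gamma G_z\le Cs^2\inf_{B(z,s)}E^\gamma\le CA(z,s). \tag{13}
$$

Let $V_0=\max|w(z,s)|$, fix $V>V_0$, and put $v=V-w\ge V-V_0$. Let $\eta=2^{-\lceil1/\kappa\rceil}$, so that $\eta^\kappa\ge1/4$. We decrease $\kappa_0$ to ensure $\eta\le s_0$. For $\lambda>0$ and $s\in(0,1]$, define

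$$
\mathcal J(\lambda,s)=\{j:\ z_j^+\in K,\ \ v(z_j^+,R)\le\lambda\text{ for some }R\in[\eta s,s]\text{ with }R\le\ell_j/2\}
$$

and $M(\lambda,s)=\sum_{j\in\mathcal J(\lambda,s)}m_j$. The two quantities to be estimated are

$$
X=\sup\frac{A(z,s)}{v(z,s)},\qquad Y=\sup\frac{M(\lambda,s)^\gamma s^\kappa}\lambda .
$$

Both suprema are taken over all arguments *and over both measures $\mu$ and $-\mu$*. For $-\mu$ we use the same pairs with their endpoints exchanged. Then $A$ is unchanged and $v$ becomes $V+w$. Both $X$ and $Y$ are finite and tend to zero as $V\to\infty$.

**Lemma 5.** *There is a constant $\varepsilon_0>0$ such that $X\le\varepsilon_0$ implies the following, for both $\mu$ and $-\mu$.*

*(i) If $z,z'\in K$, $s,s'>0$ and $\max\{s,s',\rho(z,z')\}\le D\le2$, then*

$$
v(z',s')\le2\Big(\frac{D^2}{ss'}\Big)^\theta v(z,s).
$$

*(ii) Let $\lambda,s>0$. The pairs with $\eta^3s\le\ell_j\le s$ that have an endpoint $z\in K$ with $v(z,\ell_j)\le\lambda$ have total mass at most $C(Y\lambda s^{-\kappa})^{1/\gamma}$.*

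*Proof.* (i) A step as in (12) multiplies $v$ by at most $1+C\varepsilon_0\le2^\theta$, if $\varepsilon_0$ is small. We can pass from $(z,s)$ through $(z,D)$ and $(z',D)$ to $(z',s')$ in at most $3+\log_2(D^2/(ss'))$ such steps.

(ii) If there are such pairs, then $\eta^3s\le2$ and hence $s^\kappa\le C$. Those with $z_j^+\in K$ satisfy $v(z_j^+,\ell_j/2)\le4\lambda$ by (i). They are covered by four sets $\mathcal J(4\lambda,s')$ with $(s')^\kappa\ge cs^\kappa$, and the definition of $Y$ applies.

If $z_j^+=z_\infty$, then $\ell_j=2$ and $V=v(z_j^-,2)\le\lambda$. These pairs belong to the set $\mathcal J(V,1)$ of the opposite measure. Their mass is therefore at most $(YV)^{1/\gamma}$. ∎

### 3.3 Passing to Smaller Scales

The next lemma is the only step in which the number of atoms is used.

**Lemma 6.** *There is a constant $\varepsilon\in(0,\varepsilon_0]$ such that $X,Y\le\varepsilon$ implies $Y\le C\kappa N^\gamma$.*

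*Proof.* Suppose $Y>0$. After changing the sign of $\mu$ if necessary, we choose $\lambda,s$ such that $M=M(\lambda,s)$ satisfies

$$
\tfrac12Y\lambda\le M^\gamma s^\kappa\le Y\lambda .
$$

Write $\mathcal J=\mathcal J(\lambda,s)$. The argument has four steps.

**I –** *A test function.*

For $j\in\mathcal J$, choose a radius $R_j$ as in the definition of $\mathcal J$. Call $j$ *stopped* if $v(z_j^+,r)=2\lambda$ for some $r\in[\eta^2s,R_j]$, and then let $r_j$ be the largest such $r$. Otherwise put $r_j=\eta^2s$. In both cases $v(z_j^+,r)\le2\lambda$ on $[r_j,R_j]$. Let $M'$ be the total mass of the pairs in $\mathcal J$ that are not stopped, and set

$$
f_j=G_{z_j^+}\mathbf 1_{\{r_j<\rho(\cdot,z_j^+)\le R_j\}},\qquad f=\sum_{j\in\mathcal J}m_jf_j .
$$

We have $\int\varphi(y)f_j=v(z_j^+,R_j)-v(z_j^+,r_j)$. This is at most $-\lambda$ for a stopped pair and at most $\lambda$ for any other. Thus

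$$
\int_Q\varphi(y)f\le\lambda(2M'-M). \tag{14}
$$

Apply (11) with radius $R_j$ for $j\in\mathcal J$ and with radius zero for the other pairs. This gives $y\ge f-CE^-$. For each $j\in\mathcal J$, split $E^-$ into

$$
e_{1,j}=\sum_{k:\,\ell_k>\ell_j}m_kH_k^-,\qquad e_{2,j}=\sum_{k:\,\ell_k\le\ell_j}m_kH_k^- .
$$

Multiplying (8) by $m_jf_j$, integrating and summing, we obtain

$$
\int_Q\varphi(y)f\ge\tfrac14\int_Qf^q-CT_1-CT_2, \tag{15}
$$

where

$$
T_1=\sum_{j\in\mathcal J}m_j\int_Q e_{1,j}^\gamma f_j,\qquad T_2=\sum_{j\in\mathcal J}m_j\int_{\{f>0\}}e_{2,j}^{\gamma_+}f^{\gamma_--1}f_j .
$$

**II –** *We have $\int f^q\ge c(M')^qs^\kappa/(\kappa N^\gamma)$ and $T_1\le CX\lambda M$.*

Let $M'_z$ be the part of $M'$ that belongs to pairs with $z_j^+=z$. Then

$$
f^q\ge\sum_{z\in\operatorname{supp}\mu}(M_z')^q\,G_z^q\,\mathbf 1_{\{\eta^2s<\rho(\cdot,z)\le\eta s\}} .
$$

Each indicator covers $\lceil1/\kappa\rceil$ dyadic rings. By (K3), the integral of $G_z^q$ over each of them is at least $cs^\kappa$. Since $\sum_z(M_z')^q\ge(M')^qN^{-\gamma}$, the first claim follows.

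If $\ell_k>\ell_j$, then $\rho(z_j^+,z_k^-)\ge\ell_j\ge2R_j$ by (9). Hence (13) gives $\int e_{1,j}^\gamma f_j\le CA(z_j^+,R_j)\le CX\lambda$. This proves the second claim.

**III –** *We have $T_2\le CY\lambda M$.*

Put $f^{(k)}=\sum_{j\in\mathcal J,\ \ell_j\ge\ell_k}m_jf_j\le f$. The number $T_2^{1/\gamma_+}$ is a weighted $L^{\gamma_+}$ norm of $(j,\zeta)\mapsto e_{2,j}(\zeta)$. Minkowski's inequality and $f^{\gamma_--1}f^{(k)}\le(f^{(k)})^{\gamma_-}$ give

$$
T_2^{1/\gamma_+}\le\sum_km_k\Big(\int_Q(H_k^-)^{\gamma_+}(f^{(k)})^{\gamma_-}\Big)^{1/\gamma_+}. \tag{16}
$$

Only pairs with $z_k^-\in K$ contribute. Fix one of them. For integers $n,n'\ge0$, put $D=2^{n+1}\ell_k$ and $\sigma=2^{-n'}D$. Let $g_{k,n,n'}(\zeta)$ be the sum of those terms $m_jf_j(\zeta)$ of $f^{(k)}(\zeta)$ for which

$$
\frac\sigma2\le\rho(\zeta,z_j^+)<\sigma,\qquad \frac D2\le\max\{\rho(\zeta,z_j^+),\rho(z_j^+,z_k^-)\}<D .
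$$

By (9), the maximum is always at least $\ell_k$. Therefore $f^{(k)}=\sum_{n,n'\ge0}g_{k,n,n'}$.

Suppose that $g=g_{k,n,n'}$ is not identically zero. Then $D\le2$ and $\eta^3s\le\sigma/2\le s$. The function $g$ vanishes outside $B(z_k^-,2D)$, and (K1) gives

$$
g\le CM\sigma^{-d},\qquad\int_Qg\le CM\sigma^2 .
$$

We claim that

$$
\int_Q(H_k^-)^{\gamma_+}g^{\gamma_-}\le CM^{\gamma_-}D^\kappa2^{-\vartheta(n+n')}\le CM^{\gamma_-}s^\kappa2^{-(\vartheta-\kappa)(n+n')}. \tag{17}
$$

The second inequality follows from $D\le2^{n'+1}s$. If $n'\le1$, the first follows from the pointwise bound for $g$ and (10). If $n'\ge2$, then $\rho(\cdot,z_k^-)\ge D/4$ wherever $g>0$. There we have $(H_k^-)^{\gamma_+}\le CD^{-d\gamma_+}2^{-\vartheta n}$. Moreover, by Hölder's inequality,

$$
\int_Qg^{\gamma_-}\le C(M\sigma^2)^{\gamma_-}D^{(d+2)(1-\gamma_-)}=CM^{\gamma_-}D^{d+2-d\gamma_-}2^{-2\gamma_-n'} .
$$

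As $2\gamma_-\ge\vartheta$, this proves (17).

Next fix $n,n'$ and consider all $k$ with $g_{k,n,n'}\not\equiv0$. Their lengths $\ell_k=2^{n'-n}\sigma/2$ lie in $[\eta^3s',s']$, where $s'=2^{n'-n}s$. For each such $k$, there are $j\in\mathcal J$ and $r\in[\sigma/2,\sigma)\cap[r_j,R_j]$ with $\rho(z_j^+,z_k^-)<D$. Since $v(z_j^+,r)\le2\lambda$, Lemma 5(i) gives

$$
v(z_k^-,\ell_k)\le C2^{\theta(n+n')}\lambda .
$$

By Lemma 5(ii) and $Y\lambda s^{-\kappa}\le2M^\gamma$, these pairs have total mass at most

$$
C2^{(\theta+\kappa)(n+n')/\gamma}M\le C2^{\vartheta(n+n')/4}M .
$$

Insert this and (17) into (16). The powers $\gamma_-$ and $1/\gamma_+$ are subadditive, and $(\vartheta-\kappa)/\gamma_+\ge7\vartheta/16$. Hence

$$
T_2^{1/\gamma_+}\le CM(M^{\gamma_-}s^\kappa)^{1/\gamma_+}\sum_{n,n'\ge0}2^{-3\vartheta(n+n')/16}.
$$

It follows that $T_2\le CM^qs^\kappa\le CY\lambda M$.

**IV –** *Conclusion.*

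Choose $\varepsilon$ so small that the last two terms of (15) total at most $\lambda M/2$ in modulus. Then (14) yields

$$
c\,\frac{(M')^qs^\kappa}{\kappa N^\gamma}\le\lambda\big(2M'-\tfrac12M\big).
$$

This implies both $M'\ge M/4$ and $(M')^\gamma s^\kappa\le C\kappa N^\gamma\lambda$. Consequently $Y\le2M^\gamma s^\kappa/\lambda\le C\kappa N^\gamma$. ∎

### 3.4 Passing to Larger Scales

The quantity $Y$ controls positive atoms and short pairs. It remains to control negative atoms whose partners are far away.

**Lemma 7.** *If $X\le\varepsilon_0$, then $X\le C/b+C_bY$ for every integer $b\ge2$.*

*Proof.* By symmetry it suffices to consider $\mu$. Fix $z\in K$ and write

$$
v(s)=v(z,s),\qquad U(s)=(s^{-\kappa}v(s))^{1/\gamma},\qquad [g]_s=s^d\Big(s^{-d-2}\int_{B(z,s)}|g|^{\gamma_+}\Big)^{1/\gamma_+}.
$$

The last expression is a seminorm, and Hölder's inequality gives

$$
s^{-d}\int_{B(z,s)}|g|^\gamma\le Cs^\kappa[g]_s^\gamma . \tag{18}
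$$

Let $P^\pm(D)$ be the mass of the pairs with $z_j^\pm\in K$, $\rho(z,z_j^\pm)\le D$ and $\ell_j\ge D$. Sums over $D$ will run through the numbers $D=2^ns\le2$ with $n\ge0$. By Lemma 5(i),

$$
\sum_D(s/D)^dU(D)\le CU(s).
$$

**I –** *Reduction to long pairs.*

Assign to each endpoint $z_j^\pm\in K$ the smallest such $D$ with $\rho(z,z_j^\pm)\le D$. Then

$$
[H_j^\pm]_s\le C(s/D)^d\min\{1,\ell_j/D\}^{\vartheta/2}.
$$

This follows from (10) if $D\le2s$, and from the pointwise bound otherwise. By Lemma 5, the pairs assigned to $D$ with $2^{-n'-1}D\le\ell_j<2^{-n'}D$, $n'\ge0$, have mass at most $C2^{\vartheta n'/4}Y^{1/\gamma}U(D)$. Summation over $n'$ gives

$$
[E^\pm]_s\le CY^{1/\gamma}U(s)+C\sum_D(s/D)^dP^\pm(D). \tag{19}
$$

The pairs counted by $P^+(D)$ belong to $\mathcal J(4v(D),D/2)$ by Lemma 5(i). Thus $P^+(D)\le CY^{1/\gamma}U(D)$, and

$$
[E^+]_s\le CY^{1/\gamma}U(s)\qquad(0<s\le2). \tag{20}
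$$

**II –** *We have $P^-(D)^\gamma\le(C/b+C_bY)\,U(D)^\gamma$.*

Put $\Lambda=2^b$. Among the pairs counted by $P^-(D)$, those with $\ell_j\le4\Lambda D/s_0$ have mass at most $C_bY^{1/\gamma}U(D)$. This follows by applying Lemma 5 to each dyadic range of lengths.

Let $F$ be the mass of the remaining pairs, and let $g=\sum m_jG_{z_j^-}$ be the sum over these pairs. If $F>0$, then $\Lambda D<s_0/2$, since $\ell_j\le2$. For each remaining pair, $\rho(\cdot,z_j^-)\le\ell_j$ on $B(z,\Lambda D)$. Applying (11) with radius $\ell_j$ for these pairs and radius zero for all others gives

$$
y\le-g+CE^+\qquad\text{on }B(z,\Lambda D).
$$

Let $\mathcal R=B(z,\Lambda D)\setminus B(z,D)$. By (8),

$$
-v(D)\le v(\Lambda D)-v(D)=\int_{\mathcal R}\varphi(y)G_z\le-\tfrac14\int_{\mathcal R}g^\gamma G_z+C\int_{\mathcal R}(E^+)^\gamma G_z .
$$

Apply (K3) to the $b-1$ rings with outer radii $4D,8D,\dots,\Lambda D$. This shows $\int_{\mathcal R}g^\gamma G_z\ge cbF^\gamma D^\kappa$. The last integral is at most $C_bYv(D)$ by (K1), (18), (20) and Lemma 5(i). Hence $F^\gamma D^\kappa\le(C/b+C_bY)v(D)$, which proves the claim.

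**III –** *Conclusion.*

By (18), (19), (20) and Step II,

$$
s^{-d}\int_{B(z,s)}E^\gamma\le(C/b+C_bY)\,v(s)\qquad(0<s\le2).
$$

The largest of the balls $B(z,D)$ is all of $Q$. Since $v(D)\le2(D/s)^\theta v(s)$ and $\theta<\vartheta$, we obtain

$$
A(z,s)\le C\sum_D(s/D)^\vartheta D^{-d}\int_{B(z,D)}E^\gamma\le(C/b+C_bY)\,v(s).\qquad∎
$$

*Proof of Theorem 2.* Take $\varepsilon$ from Lemma 6, and fix $b$ such that $C/b\le\varepsilon/4$ in Lemma 7. The hypothesis gives $\kappa N^\gamma\le\kappa N^{2/d}\le c_0^{2/d}$. For sufficiently small $c_0$, the two lemmas therefore show that

$$
X,Y\le\varepsilon\quad\Longrightarrow\quad X,Y\le\varepsilon/2
$$

for every $V>V_0$. The premise holds for large $V$. Halving $V-V_0$ reduces $v$ by a factor of at most two, so it at most doubles $X$ and $Y$. By induction, $X\le\varepsilon$ along a sequence $V\downarrow V_0$.

Pass to the limit in this bound and in Lemma 5(i) with $z'=z$ and $s'=D=1$, for both signs of $\mu$. We obtain

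$$
0<A(z,s)\le\varepsilon\,(V_0-|w(z,s)|)\quad(0<s\le2),\qquad V_0-|w(z,s)|\ge\tfrac12s^\theta V_0\quad(0<s\le1). \tag{21}
$$

Thus $V_0>0$, and the maximum defining $V_0$ is attained only for $s=0$. If $z\notin\operatorname{supp}\mu$, then $y$ is bounded near $z$. So $|w(z,s)-w_\mu(z)|\le C_{\mu,z}s^2$ for small $s$, and

$$
V_0-|w_\mu(z)|\ge\tfrac12s^\theta V_0-C_{\mu,z}s^2>0
$$

if $s$ is small enough. This proves $V_0=\max_{\operatorname{supp}\mu}|w_\mu|$ and (4).

For (5) we may assume $m=\mu(\{z_0\})>0$. Every pair with $z_j^+=z_0$ has $\ell_j\ge\Delta$. By (11), we have $y\ge mG_{z_0}-CE^-$ on $B(z_0,\Delta/2)$. All centers in $E^-$ have distance at least $\Delta$ from $z_0$. Now (6), (8) and (13) yield

$$
2V_0\ge w(z_0,0)-w(z_0,\Delta/2)\ge c\,m^\gamma\Delta^\kappa/\kappa-CA(z_0,\Delta/2).
$$

Since $A\le\varepsilon V_0$ by (21), estimate (5) follows. ∎

**Remark 8.** This proof uses only (K1)–(K3), with any fixed $\vartheta\in(0,1/(2d)]$. By the Gaussian bounds and interior Hölder estimates in [2], Theorem 2 therefore extends to $\partial_t-\operatorname{div}(a(x,t)\nabla)$ and its adjoint, with bounded, measurable, uniformly elliptic $a$. The constants then also depend on the ellipticity bounds.

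## 4 Source identification

Throughout this section, $Z=\{z_1,\dots,z_N\}$.

*Proof of Theorem 1(a).* Let $\hat u$ minimize $J$ on $\mathcal M(Z)$ and put $\mu=\hat u-u^\dagger$. The adjoint state of $\hat u$ is $w_\mu$. By (7), $|w_\mu|\le\alpha$ on $Z$. Also $\mu\ne0$, since otherwise (7) would force $\hat u=0$.

The measure $\mu$ is supported in $Z$, so Theorem 2 gives $|w_\mu|\le\alpha\le\beta$ on $K$. Hence $\hat u$ satisfies (7) with $K'=K$ and solves $(P)$. The amplitude estimate in (2) follows from (5). ∎

For part (b), we show that the maximum principle fails once sufficiently many sources are spread over a box.

**Lemma 9.** *If $C_0$ is sufficiently large and $N\ge C_0\kappa^{-d/2}$, there are a set $Z\subset Q_c$ of $N$ points and a measure $\mu\in\mathcal M(Z)$ such that $w_\mu=1$ on $Z$ and $\max_{\bar Q_c}w_\mu>1$.*

*Proof.* Fix a box $\mathcal B=O\times(t_0,t_1)\subset\subset Q_c$, where $O$ is an open cube. Let $k=\lfloor N^{1/(d+2)}\rfloor$. Divide $O$ into $k^d$ equal cubes and $(t_0,t_1)$ into $k^2$ equal intervals. The resulting cells $\mathcal B_\nu$ have $\rho$-diameter $\ell$ comparable to $1/k$. Let $Z$ consist of their centers $z_\nu$ and any $N-k^{d+2}$ further points of $\mathcal B$.

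The functional $\frac1q\|S\mu\|_q^q-\mu(Z)$ is coercive on $\mathcal M(Z)$. Its minimizer $\mu$ satisfies $w_\mu=1$ on $Z$. Put $y=S\mu$.

**I –** *The potential is close to one on $\mathcal B$.*

Fix $\chi\in C_c^\infty(Q)$ with $\chi=1$ on $\mathcal B$. Then

$$
\|y\|_q^q=\int w_\mu\,d\mu=\int\chi\,d\mu=-\int_Qy\,(\partial_t+\Delta)\chi\le C\|y\|_q .
$$

Hence $\|\varphi(y)\|_p\le C$. Define

$$
\Psi(\zeta)=\sum_\nu\int_{\mathcal B_\nu}|G_{z_\nu}(\zeta)-G_z(\zeta)|\,dz .
$$

We use (K2) for the cells with $\rho(\zeta,z_\nu)\ge2\ell$ and (K1) for the others. This gives

$$
\Psi(\zeta)\le C\ell^\vartheta+C\ell^{d+2}\sum_{\nu:\,\rho(\zeta,z_\nu)<2\ell}\rho(\zeta,z_\nu)^{-d}.
$$

The last sum has at most $C$ terms. By Hölder's inequality and integration,

$$
\|1-w_\mu\|_{L^1(\mathcal B)}^q\le C\|\Psi\|_q^q\le CN^{-\vartheta/(d+2)}+\frac C{\kappa N^\gamma}. \tag{22}
$$

**II –** *The potential exceeds one.*

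Suppose that no $C_0$ works. Then there are $\kappa_n\le\kappa_0$ and $N_n$ with $\kappa_nN_n^{2/d}\to\infty$, such that the measures $\mu_n$ constructed above have potentials $w_n\le1$ on $\bar Q_c$. Since

$$
\kappa N^\gamma=\kappa^{\kappa/2}(\kappa N^{2/d})^{1-\kappa/2},
$$

estimate (22) gives $w_n\to1$ in $L^1(\mathcal B)$.

By Lemma 4, a negative atom of $\mu_n$ would be a strict local minimum of $w_n$ with value one. Hence $\mu_n\ge0$, and the right-hand side $g_n=(S\mu_n)^{\gamma_n}$ of (3) is nonnegative.

Fix $t'\in(t_0,t_1)$ and a nonzero function $0\le\psi\in C_c^\infty(O\times(t',t_1))$. Then

$$
\int_Q\psi g_n=\int_Qw_n(\partial_t-\Delta)\psi\longrightarrow0 .
$$

Let $m_n=\mu_n(\{t<t'\})$. Positivity of the heat kernel gives $S\mu_n\ge c_\psi m_n$ on $\operatorname{supp}\psi$, so $m_n\to0$. The states before time $t'$ depend only on this part of $\mu_n$. Since $\|G_z\|_{\gamma_+}\le C$ by (K1), Minkowski's and Hölder's inequalities give

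$$
\int_{\Omega\times(0,t')}g_n\le Cm_n^{\gamma_n}\longrightarrow0 .
$$

By Step I and $p_n>1+d/2$, a subsequence of $g_n$ converges weakly in $L^{1+d/2}(Q)$. Its limit $g$ vanishes for $t<t'$. The corresponding $w_n$ converge weakly in the same space to the solution $w_\infty$ of the backward heat equation with right-hand side $g$ and zero boundary and terminal data. In particular, $w_\infty=1$ on $\mathcal B$.

For $t_0<t<t'$, the function $w_\infty(t)=e^{(t'-t)\Delta}w_\infty(t')$ is real analytic in $\Omega$ and belongs to $H_0^1(\Omega)$. It equals one on $O$, and therefore on $\Omega$. This is a contradiction. ∎

*Proof of Theorem 1(b).* Take $Z$ and $\mu$ from Lemma 9. Let $\alpha$ be so small that all coefficients of

$$
\hat u=u^\dagger-\alpha^{1/\gamma}\mu
$$

are positive. The adjoint state of $\hat u$ is $-\alpha w_\mu$. By (7), $\hat u$ is the unique minimizer of $J$ on $\mathcal M(Z)$. It does not solve $(P)$, because $\max_{\bar Q_c}w_\mu>1$. Thus the solution $\bar u\in\mathcal M(K)$ is not supported in $Z$.

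If $\bar u$ had finite support, it would have an atom $z_0\notin Z$. Suppose that its mass is positive; the other case is symmetric. Then $w_{\bar u-u^\dagger}(z_0)=-\omega(z_0)$ by (7). Lemma 4 shows that this potential takes smaller values at nearby points of $K$. As $\omega$ is locally constant, this contradicts (7). ∎

## 5 Noise and discrete controls

In the setting of Theorem 1(a), the support is stable when the data are perturbed and when the controls are restricted to a grid. The state equation is solved exactly in the following result.

**Theorem 10.** *Let $d\ge2$ and let the hypotheses of Theorem 1(a) hold. Suppose that $\|y^\delta-y_{\rm d}\|_q\le\delta$. Let $K'\subset K$ be compact and contain points $z_i'\in\bar Q_c$ with $\rho(z_i,z_i')\le h$ for $i=1,\dots,N$. Let $u'$ minimize $J$ on $\mathcal M(K')$ with desired state $y^\delta$. Then*

$$
\rho(z,Z)\le C_*\,(h+\delta^{q/\kappa})\qquad\text{for all }z\in\operatorname{supp}u',
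$$

*where $C_*$ may depend on $u^\dagger,\alpha,\beta,q$, but not on $h,\delta,K',y^\delta$.*

*Proof.* The constants $c_*,C_*$ below have the stated dependence. Put $\varrho=h+\delta^{q/\kappa}$. We may assume that $\varrho$ is small, since $\rho\le1$. Define

$$
\bar f=\varphi(S\bar u-y_{\rm d}),\qquad f'=\varphi(Su'-y^\delta),\qquad \bar w=S^*\bar f,\qquad w'=S^*f' .
$$

By Theorem 2, the set $Z_\alpha=\{z\in K:|\bar w(z)|=\alpha\}$ consists of atoms of $\bar u-u^\dagger$. Each of them has the sign of $\bar w$, since otherwise Lemma 4 would contradict (7). Thus $\alpha-|\bar w|$ is comparable to $\rho(\cdot,z_i)^\kappa$ near each $z_i\in Z_\alpha$.

Let $\tilde u=\sum_i\bar a_i\delta_{z_i'}$. Its penalty does not exceed that of $\bar u$. Test the variational inequality for $u'$ with $\tilde u$ and that for $\bar u$ with $u'$. Their sum gives

$$
\int_Q(f'-\bar f)\,S(u'-\bar u)\le\int_Qf'\,S(\tilde u-\bar u)\le C_*h^{\kappa/q}\|f'-\bar f\|_p+C_*h^\kappa .
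$$

Here we used (6) and $\operatorname{supp}\bar u\subset Z_\alpha$. Since $p>2$, the monotonicity of $\varphi^{-1}(f)=|f|^{p-2}f$ yields

$$
c_*\|f'-\bar f\|_p^p\le(\delta+C_*h^{\kappa/q})\|f'-\bar f\|_p+C_*h^\kappa .
$$

Hence $\|f'-\bar f\|_p\le C_*\varrho^{\kappa/p}$, and $w'$ is uniformly close to $\bar w$.

Let $z\in\operatorname{supp}u'$. Then $|w'(z)|\ge\alpha$, so $z$ lies in $\bar Q_c$ and near some $z_i\in Z_\alpha$. By symmetry we may assume $\bar w(z_i)=\alpha$. Then $w'(z)=\alpha\ge w'(z_i')$. With $s=\rho(z,z_i)$, it follows from (6) that

$$
\begin{aligned}
c_*s^\kappa\le\bar w(z_i)-\bar w(z)&\le C_*h^\kappa+(w'-\bar w)(z)-(w'-\bar w)(z_i')\\
&\le C_*\varrho^\kappa+C_*\varrho^{\kappa/p}(s+h)^{\kappa/q}.
\end{aligned}
$$

Young's inequality gives $s\le C_*\varrho$. ∎

By (6), moving a source a distance of order $\delta^{q/\kappa}$ changes the data by at most $\delta$. The exponent $q/\kappa$ is therefore the best possible for locating sources from such data.

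**Remark 11.** Let $K'$ consist of the nodes of a quasi-uniform grid with time step comparable to $h^2$. Then $\mathcal M(K')$ is the space of nodal Dirac controls from [9]. Under the hypotheses of Theorem 10 and for $\delta\le h^{\kappa/q}$, the number of atoms of $u'$ is bounded independently of $h$.

In the setting of Theorem 1(b), the opposite occurs. A weak-$*$ limit of measures with a bounded number of atoms has finite support. So the number of atoms tends to infinity along every sequence of discrete controls that converges weakly-$*$ to the solution.

Finally, the maximum principle implies finite termination of the fully corrective point insertion method, see [12]. This method starts from $u=0$ and an empty active set. As long as the adjoint state satisfies $\max_{\bar Q_c}|w|>\alpha$, it adds a maximizer to the active set and minimizes $J$ over the measures on that set.

**Corollary 12.** *Under the hypotheses of Theorem 1(a), and with all subproblems solved exactly, this method selects only true source points. It reaches the solution of $(P)$ after at most $N$ insertions.*

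*Proof.* If the active set lies in $Z$, then $u-u^\dagger$ is supported in $Z$. By (4), the next point also lies in $Z$. It is a new point, because $|w|\le\alpha$ on the active set. At termination we have $|w|\le\alpha$ on $Z$, and hence on $K$ by (4). Thus (7) holds. ∎
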